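# Real Option Games under Volatility Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single risk-neutral firm that is averse to ambiguity about volatility invests as if volatility were as low as possible, so ambiguity accelerates investment. We show that competition reverses this conclusion. We study symmetric open-loop equilibria of Grenadier's $n$-firm capacity game with maxmin firms. When revenue is strictly concave and demand elasticity is suitably bounded, equilibria exist. As $n$ grows, all of them converge on every path to the competitive rule for the *highest* volatility. We characterize the equilibria in trigger strategies. For some demand curves they all involve lumpy investment, although there is no fixed cost. Strategies can also react to realized volatility. With constant elasticity, this produces a continuum of equilibria for every $n\ge2$. In that case we find the lowest equilibrium investment threshold for every $n\ge 2$, and the exact sets of equilibrium thresholds and payoffs when $n$ exceeds an explicit bound.

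**Keywords:** Real option games; Ambiguous volatility; Irreversible investment; Singular priors

**JEL Codes:** C73, D25, D43, D81, G31

## 1 Introduction

Real option theory predicts that volatility delays irreversible investment. Leahy (1993) and Grenadier (2002) showed that the same option multiple governs monopoly, oligopoly and perfect competition, which is one reason why single-firm results are routinely applied to industries. Couanau, in the paper from which ours starts, shows that *ambiguity* about volatility works in the opposite direction. A risk-neutral firm holding an option fears low volatility, so more ambiguity makes it invest sooner. He asks what happens in Grenadier's game, and notes that mutually singular priors make even the notion of equilibrium unclear. We answer this question for symmetric open-loop equilibria.

Why should competition matter? A firm's future in an industry consists of its own growth options, which make its value convex in demand, and of its rivals' expansion, which makes it concave. The worst-case volatility depends on which effect is stronger. This depends on when firms invest, which in turn depends on the worst case.

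Our first result resolves this circularity for plans that depend on the running maximum of demand. For such plans, ambiguity about volatility is equivalent to ambiguity about a discount rate in a deterministic problem. For a general class of demand curves, this gives existence and an exact characterization (Theorem 1). It also shows that investment can be necessarily lumpy (Proposition 1).

Our second result covers all symmetric equilibria, however they depend on the past. As the number of firms grows, they converge to the competitive rule for the highest volatility (Theorem 2). With enough firms, more ambiguity therefore delays investment whichever symmetric equilibrium is played.

We then turn to constant elasticity demand. Trigger equilibria fall into three explicit regimes (Theorem 3). In the middle one, firms can invest at a price that depends on neither ambiguity nor the number of firms. Other equilibria exploit the fact that realized volatility is observable, which makes beliefs partly self-fulfilling. We determine exactly how early investment can occur. The single-firm threshold survives in some equilibrium if and only if $n$ is at most an explicit bound, and above this bound we find all equilibrium thresholds and payoffs (Theorem 4).

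Section 2 reviews earlier work. Section 3 defines the game and gives the general results, and Section 4 treats constant elasticity. Section 5 concludes. Proofs are in the Appendix.

## 2 Related literature

We use the maxmin preferences of Gilboa and Schmeidler (1989), with the ambiguous volatility of Peng (2010) and Epstein and Ji (2013). Nutz and Zhang (2015) study single-agent stopping in this setting, and Couanau applies it to real options.

Without ambiguity, the capacity game is solved by Grenadier (2002), Back and Paulsen (2009) and Steg (2012), and its competitive limit by Leahy (1993) and Baldursson and Karatzas (1997). Steg (2024) studies closed-loop strategies, which we do not consider. Our first-order conditions are of the type used by Bank and Riedel (2001), Riedel and Su (2011) and Steg (2012). The idea that entry truncates the gains from good shocks is central in Caballero and Pindyck (1996).

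Under drift ambiguity, Nishimura and Ozaki (2007) and Ferrari, Li and Riedel (2022) treat a single firm. Hellmann and Thijssen (2018) treat a two-firm preemption game, and find that the leader's worst case can switch between the extreme drifts. Priors are equivalent in these papers. Du, Liang and Wu (2026) show that competition can change the worst-case model in a portfolio game. Mandler (2013) obtains indeterminacy from ambiguity in general equilibrium.

We borrow two further ideas. The deterministic problem behind Theorem 1 has the ambiguous discounting of El Karoui and Ravanelli (2009). The constructions in Theorem 4 resemble the penal codes of Abreu (1988), except that the player being deterred is Nature. To our knowledge, the capacity game has not previously been solved under ambiguous volatility.

## 3 Investment games under volatility ambiguity

### 3.1 Equilibrium

Fix $0<\underline\sigma<\overline\sigma$ and $\rho>\max(\mu,0)$, and let $\delta=\rho-\mu$. Let $\Omega$ be the set of continuous positive paths $X$, with $X_0=x$, such that $\log X$ has a quadratic variation with density $\sigma_t^2\in[\underline\sigma^2,\overline\sigma^2]$. Quadratic variation is the locally uniform limit along dyadic partitions.

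A *history* is a pair $(t,\omega)$. The set of priors $\mathcal P(t,\omega)$ consists of the laws on $\Omega$ under which the path agrees with $\omega$ up to $t$ and $e^{-\mu s}X_s$ is a martingale afterwards. Informally, $dX=\mu X\,dt+X\,dB$ with $B$ a $G$-Brownian motion. Write $\bar X_t=\max_{s\le t}X_s$ and
$$\mathcal L^\sigma f(z)=\tfrac12\sigma^2z^2f''(z)+\mu zf'(z)-\rho f(z).$$

For each $\sigma$ there is one $\beta>1$ with $\mathcal L^\sigma z^\beta=0$, and it decreases in $\sigma$. We write $\sigma(\beta)$ for the inverse map. The usual option multiple is $h=\beta/(\beta-1)$, and we call $h$ and $\beta$ *conjugate*. The subscripts $L$ and $H$ refer to $\underline\sigma$ and $\overline\sigma$, so that
$$\beta_L>\beta_H,\qquad h_L<h_H.$$

There are $n$ identical firms, which start without capacity. A unit of capacity costs $1$. When total capacity is $Q$, the output price is $\delta X_tD(Q)$. Thus $X_tD(Q)$ is the present value of a unit's revenue if nobody invests again.

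**Assumption 1.** *$D$ is positive and $C^2$, and $R(Q)=QD(Q)$ is strictly concave. The inverse elasticity $\lambda(Q)=-QD'(Q)/D(Q)$ lies in $[\lambda_0,\lambda_1]$, where $1/\beta_H<\lambda_0\le\lambda_1<1$.*

This assumption is maintained throughout. A *plan* is a nonnegative, nondecreasing, right-continuous process adapted to the canonical filtration. Let $Q>0$ be a plan for the industry. If each rival holds $Q/n$, a firm following $q$ obtains
$$\mathbb E^P\int_t^\infty e^{-\rho(s-t)}\Big[\delta X_s\,q_sD\big(q_s+\tfrac{n-1}{n}Q_s\big)-\rho q_s\Big]ds\tag{1}$$
under $P\in\mathcal P(t,\omega)$. This is revenue less investment outlays, less the replacement cost of existing capacity. Call $t$ an *investment date* if $Q_s<Q_t$ for all $s<t$. Date $0$ is an investment date.

**Definition 1.** *$Q$ is an equilibrium if at every history there is a* supporting prior *$P\in\mathcal P(t,\omega)$ such that:*

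1. *$P$ minimizes the payoff (1) of $q=Q/n$;*
2. *$Q/n$ maximizes (1) under $P$ among continuation plans with $q_t\ge Q_t/n$, and among all continuation plans if $t$ is an investment date.*

Each firm's plan is then maxmin optimal after every history. We impose this at every history because a history that is null under one prior may be typical under another. The last clause says that a firm does not regret the unit it is installing. Throughout, "equilibrium" has this symmetric, open-loop meaning.

A firm's marginal revenue is $\delta X_tM(Q_t)$, where
$$M(Q)=D(Q)\big(1-\lambda(Q)/n\big)$$
decreases strictly from $\infty$ to $0$. Put $z_t=X_tM(Q_t)$. We call the value of $z_t$ at an investment date the *hurdle*. The plan with constant hurdle $h$ is
$$Q^h_t=M^{-1}(h/\bar X_t).$$
If volatility is a known constant, Grenadier's equilibrium is $Q^h$ with $h$ the option multiple. The single-firm rule under ambiguity corresponds to the hurdle $h_L$.

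### 3.2 Trigger equilibria

A *trigger plan* has the form $Q_t=K(\log\bar X_t)$, where $K$ is positive, nondecreasing and right-continuous on $[s_0,\infty)$ and $s_0=\log x$. Deviations are not restricted to this class. Define
$$\eta(s)=e^sM(K(s)),\qquad d\Pi(s)=e^s\,dR(K(s))-dK(s).$$
Here $d\Pi$ is the net present value, for the whole industry, of the investment made at the record level $s$. Let
$$A(s)=\min_{\beta(\cdot)\in[\beta_H,\beta_L]}\int_{(s,\infty)}\exp\Big(-\int_s^u\beta\Big)\,d\Pi(u).\tag{2}$$
This is finite when $\eta\ge h_L$. It is the worst-case value of all future investment.

**Theorem 1.** *A trigger equilibrium exists. A trigger plan is an equilibrium if and only if, for every $s\ge s_0$,*
$$h_L\le\eta(s)\le h_H,\qquad A(s)>0\Rightarrow\eta(s)=h_L,\qquad A(s)<0\Rightarrow\eta(s)=h_H.\tag{3}$$

If future investment benefits the industry, firms fear a quiet market. If it harms the industry, they fear a volatile one. A unit installed at hurdle $z$ has net present value $z/h^*(Q)-1$ for the industry, where
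$$h^*(Q)=\frac{M(Q)}{R'(Q)}=\frac{1-\lambda(Q)/n}{1-\lambda(Q)}.$$
For $n=1$ we have $h^*=1$, so $A>0$ and the hurdle is $h_L$. With several firms, $A$ can change sign.

**Proposition 1.** *Suppose $\lambda$ is nonincreasing, $h^*(0+)>h_H$ and $h^*(\infty)<h_L$. If $x$ is small enough, then in every trigger equilibrium $K$ jumps at some $s>s_0$.*

Such demand curves exist whenever $n\ge2$ and $(n-1)(\beta_L-1)<n(\beta_H-1)$: let $\lambda$ decrease slowly from near $1$ to near $1/\beta_H$. Without ambiguity, capacity would be continuous after date $0$.

### 3.3 All equilibria

**Theorem 2.** *There is a constant $C$, depending only on $\mu,\rho,\underline\sigma,\overline\sigma,\lambda_0,\lambda_1$, such that every equilibrium satisfies, at every date and on every path,*
$$Q^{h_H}_t\le Q_t\le Q_t^{h_n},\qquad h_n=\max\{h_L,\;h_H-C/\sqrt n\}.$$
*In particular, $\bar X_tD(Q_t)\to h_H$ as $n\to\infty$, uniformly over dates, paths and equilibria.*

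The limit is Leahy's competitive rule for volatility $\overline\sigma$. The lower bound $\underline\sigma$, which alone determines the single-firm rule, does not appear in it.

## 4 Application: constant elasticity demand

Let $D(Q)=Q^{-1/\gamma}$ with $1<\gamma<\beta_H$. Define
$$\kappa=\frac{n\gamma}{n\gamma-1},\qquad p^*=\frac{\gamma}{\gamma-1},\qquad n_L=\frac{\beta_L-1}{\beta_L-\gamma},\qquad n_H=\frac{\beta_H-1}{\beta_H-\gamma}.$$
Then $X_tD(Q_t)=\kappa z_t$, and $h^*=p^*/\kappa$ is constant. For $n\ge2$ its conjugate is $\beta^*=(n\gamma-1)/(n-1)$. We have $n_L<n_H$, and $h^*-h_j$ has the sign of $n-n_j$ for $j=L,H$.

### 4.1 Trigger equilibria

**Theorem 3.**

1. *If $n\le n_L$, the unique trigger equilibrium is $Q^{h_L}$.*
2. *If $n>n_H$, the unique trigger equilibrium is $Q^{h_H}$.*
3. *If $n_L<n\le n_H$, then $Q^{h^*}$ is an equilibrium. Every trigger equilibrium with continuous $K$ invests after date $0$ only at the hurdle $h^*$. If $n_L<n<n_H$, there is also a continuum of trigger equilibria in which capacity grows only by jumps.*

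In the constant-hurdle equilibrium, firms therefore invest when $XD(Q)$ reaches
$$\operatorname{median}\{\kappa h_L,\ p^*,\ \kappa h_H\}.$$
In the middle regime, neither extreme belief is consistent with the investment it induces. Firms settle at the price $p^*$, where they are indifferent to volatility, and an additional firm does not lower this price. For example, take $\mu=0$, $\rho=0.06$, $\underline\sigma^2=0.01$, $\overline\sigma^2=0.02$ and $\gamma=2.8$. The middle regime is then $3\le n\le10$.

### 4.2 Plans that react to realized volatility

Let $-\alpha<0$ be the negative exponent with $\mathcal L^{\underline\sigma}z^{-\alpha}=0$, and let $\vartheta=(\beta_H+\alpha)/(\beta_L+\alpha)$. For $n>n_H$ and $\beta\in[\beta_H,\beta_L]$, put
$$\Phi(\beta)=\frac{\beta-\beta^*}{\beta-\gamma}\cdot\frac{(\beta-1)^{\beta_H-1}}{\beta^{\beta_H}}\,(\beta+\alpha)^{\vartheta}(\beta_L-\beta)^{1-\vartheta}.$$
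We show that $\Phi(\hat\beta)=\Phi(\beta_H)$ has exactly one solution $\hat\beta\in(\beta_H,\beta_L)$. Let $\hat h$ be its conjugate. Finally, let
$$v(h)=(\kappa-1)(p^*-1)\frac{h}{p^*-h}\Big(\frac{x}{\kappa h}\Big)^\gamma,$$
which is increasing on $(1,p^*)$.

**Theorem 4.** *Let $n\ge2$. There is a continuum of equilibria. Moreover:*

1. *If $n\le n_H$, the lowest hurdle at which investment occurs in some equilibrium is $h_L$.*
2. *If $n>n_H$, the set of hurdles at which investment occurs in some equilibrium is exactly $[\hat h,h_H]$. Every equilibrium satisfies $Q^{h_H}\le Q\le Q^{\hat h}$. The set of equilibrium industry payoffs at date $0$ is exactly $[v(\hat h),v(h_H)]$.*
3. *$h_H-\hat h=O(1/n)$ as $n\to\infty$.*

The equilibria in part 2 work as follows. Firms expect low volatility when demand is near the trigger, and high volatility otherwise. If realized volatility differs, they switch to the more profitable plan with hurdle $h_H$. Since any other volatility is good news, the expected one is the worst case. The bound $\hat h$ is reached when the best available continuation is only just good enough. The construction relies on singular priors, since the switch has probability zero under the firms' belief.

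### 4.3 Comparative statics

Use primes for a more ambiguous industry, with $\underline\sigma'<\underline\sigma<\overline\sigma<\overline\sigma'$, which also satisfies Assumption 1. We compare capacities on the paths that both industries consider possible.

**Proposition 2.**

1. *For any $D$ and all large $n$, every equilibrium of the more ambiguous industry has strictly less capacity, at all dates, than every equilibrium of the other.*
2. *With constant elasticity, this holds as soon as $n>n_H'$ and $\hat h'>h_H$. In that case every equilibrium of the more ambiguous industry also gives a strictly higher payoff.*
3. *With constant elasticity and $n\le n_L'$, the trigger equilibrium of the more ambiguous industry has strictly more capacity than that of the other.*

For a single firm, ambiguity accelerates investment and lowers value. Part 2 reverses both conclusions. The fear of high volatility restrains rivals, and this raises even the worst-case payoff.

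### 4.4 Discussion

Without ambiguity, a competitive industry invests like a planner who maximizes surplus. This equivalence fails here. A maxmin planner solves our problem with $n=1$ and with $R$ replaced by $\int_0^QD$. By Theorem 1, the planner invests when $XD(Q)=h_L$. By Theorem 2, the competitive limit invests when $XD(Q)=h_H$. With constant elasticity, competitive capacity is thus a fraction $(h_L/h_H)^\gamma$ of the planner's, although all agents have the same priors and the same attitude to ambiguity.

## 5 Conclusion

Under volatility ambiguity, market structure decides which volatility firms fear, and hence the direction in which ambiguity moves investment. Several questions remain open. We have not treated asymmetric or closed-loop equilibria. For $n\le n_H$ we have found the earliest equilibrium investment but not the latest, for which we only have the bound $h_H$.

## A Priors and passage times

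When a history is fixed, we shift time so that its date is $0$, and write $X^*_s=\max_{0\le u\le s}X_u$. For $s>0$, $\mathbb E_s$ refers to the usual augmentation under the prior at hand, with right-continuous versions. $\mathbb E_0$ is the plain expectation. Terms evaluated at an infinite stopping time are zero. Let $\nu=1/\lambda_0<\beta_H$, let $S=\log\bar X$, and let $T_u$ be the first time $\log X$ reaches $u$.

**Lemma 1.**

*(a) Let $\sigma_t\in[\underline\sigma,\overline\sigma]$ be a Borel nonanticipating function of the path that is unaffected by time changes. At every history, some prior has this volatility.*

*(b) Under every prior, $\mathbb Ee^{-\rho T_u}=\exp(-\int_{\log X_0}^u\beta)$ for some measurable $\beta(\cdot)\in[\beta_H,\beta_L]$. Also,*
$$\mathbb E\sup_se^{-\rho s}(X_s^*)^\nu\le\mathbb E\int_0^\infty\rho e^{-\rho s}(X^*_s)^\nu ds\le CX_0^\nu.$$

*(c) If $\sigma_t=\sigma(\beta(S_t))$ for a Borel $\beta(\cdot)\in[\beta_H,\beta_L]$, then for $u\ge S_0$,*
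$$\mathbb Ee^{-\rho T_u}=\exp\Big(-\beta(S_0)(S_0-\log X_0)-\int_{S_0}^u\beta\Big).$$

**Proof.** (a) By Girsanov's theorem there is a process with unit volatility and bounded drift $\mu/\sigma^2-\frac12$. Change time by $dt=\sigma^{-2}du$ and take the result as $\log X$. Its dyadic quadratic variation converges almost surely by Borel–Cantelli.

(b) The process $e^{-\rho s}X_s^{\beta_H}$ is a local supermartingale and $e^{-\rho s}X_s^{\beta_L}$ is a local submartingale. Both are bounded before $T_{u+\varepsilon}$. Optional stopping gives
$$e^{-\beta_L\varepsilon}\le \mathbb Ee^{-\rho T_{u+\varepsilon}}/\mathbb Ee^{-\rho T_u}\le e^{-\beta_H\varepsilon},$$
which is the first claim. The expected integral equals $X_0^\nu+\int_{\log X_0}^\infty\nu e^{\nu u}\mathbb Ee^{-\rho T_u}du$, and the bound follows.

(c) We use the identity of Azéma and Yor (1979):
$$\int_0^t\beta(S)\,d\log X=\int_{S_0}^{S_t}\beta-\beta(S_t)(S_t-\log X_t)+\beta(S_0)(S_0-\log X_0).$$
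It follows from Itô's formula for smooth $\beta$ and from a monotone class argument in general. By the choice of $\sigma_t$, the process $\exp(-\rho t+\int_0^t\beta(S)\,d\log X)$ is a local martingale. It is bounded up to $T_u$ and tends to $0$ on $\{T_u=\infty\}$. Stop it at $T_u$. ∎

Since $e^{-\mu s}X_s$ is a martingale, a monotone adapted right-continuous process $F$ satisfies
$$\mathbb E\int_0^\infty e^{-\rho s}\delta X_sF_s\,ds=X_0F_0+\mathbb E\int_{(0,\infty)}e^{-\rho s}X_s\,dF_s.\tag{4}$$
The same holds with $(\delta,X)$ replaced by $(\rho,1)$. For conjugate $h$ and $\beta$, convexity gives
$$(h-1)(z/h)^\beta\ge z-1,\quad\text{with equality only at }z=h.\tag{5}$$
We write $w_L(z)$ and $w_H(z)$ for the left side when $h=h_L$ and $h=h_H$.

## B First-order conditions

The bracket in (1) is at most $C(1+X_s^\nu)-\rho q_s/2$. Payoffs are therefore well defined, and they equal $-\infty$ unless $\mathbb E\int e^{-\rho s}q_s\,ds<\infty$. Given a history and a prior, put
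$$m_s=\mathbb E_s\int_s^\infty e^{-\rho(u-s)}(\delta z_u-\rho)\,du.$$

**Lemma 2.** *Condition 2 of Definition 1 implies*
$$m\le0,\qquad\mathbb E\int_{(0,\infty)}e^{-\rho s}m_s\,dQ_s=0,\qquad m_0=0\text{ if }0\text{ is an investment date}.\tag{6}$$
*The converse holds if $z$ is bounded and $\mathbb E\int e^{-\rho s}Q_s\,ds<\infty$.*

**Proof.** Never investing again has a finite payoff, so an optimal plan is integrable. Consider three perturbations:

- add $\varepsilon$ units at date $s$ on an event known at $s$;
- multiply future increments by $1\pm\varepsilon$;
- at an investment date, multiply the whole plan by $1\pm\varepsilon$.

Dominated convergence and right-continuity give (6).

Conversely, a firm's revenue is concave in its own capacity, because $R$ is concave and $D$ is decreasing. The gain from deviating to $q$ is thus at most
$$\mathbb E\int_0^\infty e^{-\rho s}(\delta z_s-\rho)\Big(q_s-\frac{Q_s}n\Big)ds=\Big(q_0-\frac{Q_0}n\Big)m_0+\mathbb E\int_{(0,\infty)}e^{-\rho s}m_s\,d\Big(q_s-\frac{Q_s}n\Big)\le0.\quad∎$$

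Let $\tilde z_s=z_0X_s/X_0\ge z_s$. For every stopping time $\tau>0$,
$$m_0\le z_0-1-\mathbb E\big[e^{-\rho\tau}(\tilde z_\tau-1-m_\tau)\big].\tag{7}$$

**Lemma 3.** *In an equilibrium, $z\le h_H$ at every history and $z\ge h_L$ at every investment date. If $z\ge h$ at every investment date, then $Q^{h_H}\le Q\le Q^h$. From any history, $Q_s\le CQ_0(X_s^*/X_0)^\nu$.*

**Proof.** Suppose $z_0<h_L$. Let $\tau$ be the time at which $\tilde z$ reaches $h_L$. Then (7), Lemma 1(b) and (5) give $m_0\le z_0-1-w_L(z_0)<0$. So $0$ is not an investment date.

Suppose $z_0>h_H$. For $\ell>Q_0$ let $\tau_\ell=\inf\{s:Q_s\ge\ell\}>0$. By (6), $\mathbb Ee^{-\rho\tau_\ell}m_{\tau_\ell}=0$ for almost every $\ell$. Choose such an $\ell$ with $X_0M(\ell)>h_H$, and put $y_s=h_HX_s/X_0$. Then $z_s>y_s$ before $\tau_\ell$, so
$$m_0>h_H-1-\mathbb Ee^{-\rho\tau_\ell}(y_{\tau_\ell}-1)\ge h_H-1-\mathbb Ee^{-\rho\tau_\ell}w_H(y_{\tau_\ell})\ge0.$$
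This contradicts (6).

Applying $z\le h_H$ at the date of the running maximum gives $Q\ge Q^{h_H}$. The first date at which $Q$ reaches its current value is an investment date, which gives $Q\le Q^h$. Similarly, $Q_s>Q_0$ implies
$$\frac{h_L}{X_s^*}\le M(Q_s)\le\frac{h_H}{X_0}\cdot\frac{(Q_s/Q_0)^{-\lambda_0}}{1-\lambda_1}.\quad∎$$

Below, Itô's formula is applied only to plans with this growth bound and to functions bounded by $C(1+Q)$. Lemma 1(b) then justifies localization and the passage to an infinite horizon.

## C Proofs

### C.1 Theorem 1

**Step 1: the function $A$.** Suppose $K(s)\le Ce^{\nu s}$. Then $\int_{(s,\infty)}e^{-\beta_H(u-s)}|d\Pi(u)|\le Ce^{\nu s}$. Consider the equation
$$A(s)=\int_{(s,\infty)}e^{-\beta_L(u-s)}\big[d\Pi(u)-(\beta_L-\beta_H)A^-(u)\,du\big].$$
Its right side is a contraction for the norm $\sup e^{-\nu s}|A(s)|$, with constant $(\beta_L-\beta_H)/(\beta_L-\nu)<1$. The solution is right-continuous and satisfies
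$$dA=f(A)\,ds-d\Pi,\qquad f(a)=\max(\beta_Ha,\beta_La),\qquad |A(s)|\le Ce^{\nu s}.\tag{8}$$
For $L(u)=\exp(-\int_s^u\beta)$, integration by parts gives
$$\int_{(s,\infty)}L\,d\Pi=A(s)+\int_s^\infty L\,\big(f(A)-\beta A\big)\,du.$$
So this solution is the function (2). The minimizers are exactly the $\beta(\cdot)$ with $\beta A=f(A)$ almost everywhere.

**Step 2: sufficiency.** Assume (3), and let $\beta(s)$ be conjugate to $\eta(s)$. Then $\beta A=f(A)$. Take a prior with volatility $\sigma(\beta(S_t))$.

Consider a history with record $s$ and demand $X=ye^s$, where $y\le1$. By (4), the industry payoff under any prior is
$$XR(K(s))-K(s)+\int_{(s,\infty)}\mathbb Ee^{-\rho T_u}\,d\Pi(u).$$
By Lemma 1(b), the integral is at least $\min(y^{\beta_H}A(s),\,y^{\beta_L}A(s))=y^{\beta(s)}A(s)$. By Lemma 1(c), our prior attains this bound. So condition 1 holds.

Since $(\beta-1)\eta=\beta$, integration by parts gives
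$$\int_{(s,\infty)}L(u)e^u\,dM(K(u))=-\eta(s)+\int_s^\infty(\beta-1)\eta L\,du=1-\eta(s).$$
Hence, under our prior and at every date,
$$m=\eta(s)y-1-(\eta(s)-1)y^{\beta(s)}.$$
By (5), this is nonpositive and vanishes when $y=1$, in particular at investment dates. Lemma 2 gives condition 2.

**Step 3: a criterion for (3).** Let $K\le Ce^{\nu s}$ and $L(u)=\exp(-\int_{s_0}^u\beta)$. Put
$$\hat m(s)=\int_s^\infty L\,[(\beta-1)\eta-\beta]\,du.$$
We claim that (3) holds if:

- $\beta(\cdot)$ attains the minimum defining $A(s_0)$;
- $\hat m\le0$, with equality at $s_0$ and on the support of $dK$.

Let $h(u)$ be conjugate to $\beta(u)$, so that $\hat m'=-L(\beta-1)(\eta-h)$. Almost everywhere on $\{\hat m=0\}$ we have $\eta=h$. By Step 1, (3) holds almost everywhere on this set.

Now let $(s_1,s_2)$ be a component of $\{\hat m<0\}$, with $s_2\le\infty$. On it, $K$ is constant and $\eta$ is increasing. Since $\hat m$ vanishes at both ends, $\eta>h$ on sets of positive measure arbitrarily near $s_1$, and $\eta<h$ on such sets arbitrarily near $s_2$. Therefore $h_L\le\eta\le h_H$ on the component, and $h$ is not almost everywhere constant there.

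By (8), $A$ has a constant sign on the component. If $A$ were nonzero, Step 1 would make $h$ constant. So $A=0$ there. Thus (3) holds almost everywhere, and everywhere by right-continuity.

**Step 4: necessity.** Lemma 3 gives the growth bound. Take a supporting prior at date $0$ and let $L(u)=\mathbb Ee^{-\rho T_u}$. By Lemma 1, every $\beta(\cdot)$ arises from some prior. Condition 1 therefore gives the first hypothesis of Step 3.

By (4), $\hat m(s)=\mathbb Ee^{-\rho T_s}m_{T_s}$. So (6) and the continuity of $\hat m$ give the second hypothesis.

**Step 5: existence.** Let $\Lambda$ be the set of absolutely continuous $L$ with $L(s_0)=1$ and $\beta_HL\le-L'\le\beta_LL$. It is convex, and compact for locally uniform convergence. With $\beta L=-L'$ and $F(Q)=\int_0^QM$, define
$$\Psi(K,L)=\int_{s_0}^\infty L\,[(\beta-1)e^sF(K)-\beta K]\,ds.$$
Define $W(K,L)$ in the same way with $R$ in place of $F$. Both are linear in $L$, and
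$$W=xR(K(s_0))-K(s_0)+\int_{(s_0,\infty)}L\,d\Pi.$$

The integrand of $\Psi$ is strictly concave in $K$. Its maximum lies between the increasing functions $M^{-1}(h_He^{-s})$ and $M^{-1}(h_Le^{-s})$, so truncating $K$ to this band does not lower $\Psi$. The nondecreasing functions in the band form a compact set by Helly's theorem.

On this set $\Psi$ and $W$ are jointly continuous. Indeed, $K$ converges almost everywhere, $L'$ converges weak-star, and the integrands are bounded by $Ce^{(\nu-\beta_H)s}$. Hence $\Psi(\cdot,L)$ has a unique nondecreasing maximizer $K^L$, which is continuous in $L$.

The correspondence $L\mapsto\arg\min_\Lambda W(K^L,\cdot)$ has a closed graph and nonempty convex values in the compact convex set $\Lambda$. It therefore has a fixed point (Glicksberg, 1952).

At the fixed point, adding $\varepsilon1_{[s,\infty)}$ to $K^L$ gives $\hat m(s)\le0$. Scaling $K^L$ gives $K(s_0)\hat m(s_0)+\int\hat m\,dK=0$. Steps 3 and 2 now apply. ∎

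### C.2 Proposition 1

By (3), a unit $\ell$ installed at a record $s>s_0$ has $e^sM(\ell)\in[h_L,h_H]$. Its net present value $e^sM(\ell)/h^*(\ell)-1$ is therefore bounded. It is at most $-c<0$ for small $\ell$ and positive for large $\ell$. In particular, $A(s)>0$ for large $s$.

Bound $A(s_0)$ above by taking $\beta\equiv\beta_H$ in (2). By (3), capacity doubles within an interval of fixed length after $s_0$. For small $x$, this contributes at most $-c'K(s_0)$, with $c'>0$ independent of $x$. Positive contributions occur only beyond a fixed record $\bar s$, and total at most $CK(s_0)e^{-(\beta_H-\nu)(\bar s-s_0)}$. So $A(s_0)<0$ for small $x$.

Suppose $K$ is continuous. Then so is $A$. Let $s_1$ be its last zero, so that $\eta(s_1)=h_L$. If $h^*(K(s_1))\le h_L$, monotonicity of $h^*$ would give $A(s_1)>0$. Hence $h^*(K(s_1))>h_L$.

It follows that $\eta<\min(h^*,h_H)$ just to the left of $s_1$. Also, $K$ is not constant on any $[s,s_1]$, since $\eta\ge h_L$. Thus $A(s)<0$ for $s$ just below $s_1$, while $\eta(s)<h_H$. This contradicts (3). ∎

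### C.3 Theorem 2

Take an investment date. We have
$$\delta XR(Q)-\rho Q=(\delta z-\rho)Q+\frac{\delta XR(Q)\lambda(Q)}{n}.$$
The last term lies between $0$ and $CQ/n$, because $z\le h_H$. By (6), the industry payoff under the supporting prior is therefore nonnegative. By condition 1, so is the payoff under the prior $P^H$ with constant volatility $\overline\sigma$. Lemmas 3 and 1(b) then give
$$0\le\mathbb E^{P^H}\int_0^\infty e^{-\rho s}(\delta z_s-\rho)Q_s\,ds+\frac{CQ_0}{n}.$$

The function $g(z)=z-1-w_H(z)$ is nonpositive and increasing on $(0,h_H]$. So $Qg(XM(Q))$ is nonincreasing in $Q$ on $\{z\le h_H\}$, where the state remains. Moreover $\mathcal L^{\overline\sigma}g=-(\delta z-\rho)$. By Itô's formula, the expectation above is at most $Q_0g(z_0)$.

Hence $-g(z_0)\le C/n$. Since $-g(z)\ge c(h_H-z)^2$ on $[h_L,h_H]$, the hurdle is at least $h_H-C/\sqrt n$. Lemma 3 concludes. ∎

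### C.4 Theorem 3

If $h^*<h_L$, every unit has positive net present value, so $A>0$. Then (3) holds exactly when $\eta\equiv h_L$. The case $h^*>h_H$ is symmetric.

Let $h_L\le h^*\le h_H$. The plan $Q^{h^*}$ has $A\equiv0$, so it is an equilibrium.

Consider an equilibrium with continuous $K$. By (3), $d\Pi\le0$ where $A>0$ and $d\Pi\ge0$ where $A<0$. If $A$ were ever nonzero, (8) would make $|A|$ grow at least like $e^{\beta_Hs}$, which is impossible. So $d\Pi=0$, and $K$ increases only where $\eta=h^*$.

If $h^*=h_L$, then $A\ge0$, and a jump at $s$ would give $A(s-)>0$. Then $\eta(s-)=h_L$, which leaves no room for a jump. So $K$ is continuous. If $\eta$ ever exceeded $h_L$, $K$ would remain constant forever, contradicting $\eta\le h_H$.

Finally, let $h_L<h^*<h_H$. We have $e^sR(K)-K=e^{\gamma s}(\kappa\eta)^{-\gamma}(\kappa\eta-1)$, which is single-peaked in $\eta$ at $h^*$. There is a continuum of pairs $h_L\le h_1<h^*<h_2\le h_H$ at which it takes equal values. Keep $K$ constant until $\eta$ reaches $h_2$, jump so that $\eta=h_1$, and repeat. Then $d\Pi=0$ and (3) holds. ∎

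### C.5 Theorem 4

**Step 1: preliminary computations.** For $h\le h_H<p^*$, put
$$r(h)=\frac{p^*-\kappa h}{p^*-h}.$$
It is decreasing and has the sign of $h^*-h$. In terms of the conjugate $\beta$, it is a positive constant times $(\beta-\beta^*)/(\beta-\gamma)$.

The solution of $\mathcal L^{\underline\sigma}u=0$ tangent to $z-1$ at $h$ is the strictly convex function
$$u_\beta(z)=\frac{(\beta+\alpha)(z/h)^{\beta_L}+(\beta_L-\beta)(z/h)^{-\alpha}}{(\beta-1)(\beta_L+\alpha)}.$$
For $\beta\in[\beta_H,\beta_L)$, the weighted arithmetic–geometric mean inequality gives
$$k(\beta):=\min_{z>0}\frac{u_\beta(z)}{z^{\beta_H}}=\frac{(\beta-1)^{\beta_H-1}}{\beta^{\beta_H}}\Big(\frac{\beta+\alpha}{\beta_H+\alpha}\Big)^{\vartheta}\Big(\frac{\beta_L-\beta}{\beta_L-\beta_H}\Big)^{1-\vartheta}.$$
The minimum is attained at a point $z_\beta\le h$, and $w_H(z)=k(\beta_H)z^{\beta_H}$. Set $k(\beta_L)=0$. Differentiating,
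$$(\log k)'=-(\beta-\beta_H)j(\beta),\qquad j(\beta)=\frac1{\beta(\beta-1)}+\frac1{(\beta+\alpha)(\beta_L-\beta)}.$$
So $k$ is strictly decreasing.

Let $n>n_H$, so that $\gamma<\beta^*<\beta_H$. Then $\Phi(\beta)$ is a positive constant times $r(h)k(\beta)$, and
$$(\log\Phi)'=\frac{\beta^*-\gamma}{(\beta-\beta^*)(\beta-\gamma)}-(\beta-\beta_H)j(\beta).\tag{9}$$
The product $(\beta-\beta_H)(\beta-\beta^*)(\beta-\gamma)j(\beta)$ increases strictly from $0$ to $\infty$ on $[\beta_H,\beta_L)$. Thus $\Phi$ first increases and then decreases to $0$. This defines $\hat\beta$ and shows that
$$r(h)k(\beta)\ge r(h_H)k(\beta_H)\iff h\in[\hat h,h_H].\tag{10}$$
Integrate (9) over $[\beta_H,\hat\beta]$ and use $\beta^*-\gamma=(\gamma-1)/(n-1)$. This gives $(\hat\beta-\beta_H)^2\le C(\hat\beta-\beta_H)/n$ for large $n$, which proves part 3.

**Step 2: a verification argument.** We build plans from *phases*. A phase specifies:

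- a bounded interval of values of $z$, and a *monitored* subset of it;
- a piecewise constant volatility $\sigma_0(z)\in[\underline\sigma,\overline\sigma]$;
- bounded functions $a$ and $b$, which are $C^1$ and piecewise $C^2$ and solve $\mathcal L^{\sigma_0(z)}a=\mathcal L^{\sigma_0(z)}b=0$.

A *surprise* occurs at the infimum of the times at which
$$\int1_{\{z_t\text{ monitored}\}}\big(\sigma_t^2-\sigma_0(z_t)^2\big)\,dt,$$
taken from the start of the phase, is nonzero. We impose three requirements.

(P1) $b\ge z-1$. Outside the monitored set, $\sigma_0(z)$ minimizes $\sigma^2a''(z)$ over $[\underline\sigma,\overline\sigma]$.

(P2) Either the phase has no investment, or the industry invests just enough to keep $z$ at or below the right endpoint $h$ of the interval. In the latter case,
$$b(h)=h-1,\qquad b'(h)=1,\qquad \frac h{h^*}-1+a(h)-\frac{ha'(h)}{\gamma}=0.$$

(P3) A phase ends when $z$ reaches an open end of its interval, or just after a surprise. In the first case the values of $a$ and $b$ are unchanged in the next phase. In the second case $a$ does not fall. In both cases $z$ lies in the interval of the next phase. Finitely many changes occur in bounded time.

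The plan starts with $z_0$ equal to the hurdle of its first phase. It is continuous after date $0$ and adapted. We claim that it is an equilibrium.

Put $V=Q(\kappa z-1+a(z))$. The last equation of (P2) says that $\partial_QV=0$ when investment occurs. Within a phase, the process
$$e^{-\rho t}V_t+\int_0^te^{-\rho s}Q_s(\delta\kappa z_s-\rho)\,ds$$
therefore has drift $\frac12e^{-\rho t}Q_t\big(\sigma_t^2-\sigma_0(z_t)^2\big)z_t^2a''(z_t)$. This drift is zero almost everywhere on the monitored set before a surprise, and nonnegative off that set. The process does not fall at changes of phase. So at any history, the industry payoff under every prior is at least $V$.

By Lemma 1(a), some prior has volatility $\sigma_0(z_t)$ in each phase and produces no surprise. Under this prior the payoff equals $V$, and Itô's formula gives $m=z-1-b(z)$. This is nonpositive and vanishes at investment dates. Lemma 2 proves the claim.

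Note that $a=-r(h)b$ satisfies the last equation of (P2) whenever $b$ satisfies the first two. For conjugate $h\in[h_L,h_H]$ and $\beta$, define the *standard phase with hurdle $h$* on $(0,h]$ by
$$\sigma_0=\sigma(\beta),\qquad b=(h-1)(z/h)^\beta,\qquad a=-r(h)b.$$
It needs no monitoring when $h$ is the median of $h_L,h^*,h_H$. In that case it can last forever.

**Step 3: equilibria for $n>n_H$.** Fix $h\in[\hat h,h_H)$. In the first phase, monitor all of $(0,h]$ and set $a=-r(h)b$, where
$$(\sigma_0,b)=\begin{cases}(\overline\sigma,\ k(\beta)z^{\beta_H})&z\le z_\beta,\\ (\underline\sigma,\ u_\beta(z))&z_\beta<z\le h.\end{cases}$$
The function $b$ is $C^1$, convex and tangent to $z-1$ at $h$. After a surprise, move to the standard phase with hurdle $h_H$. By (10),
$$a\le-r(h)k(\beta)z^{\beta_H}\le-r(h_H)w_H(z),$$
so (P3) holds. We obtain an equilibrium with initial hurdle $h$. Its payoff is $Q_0(\kappa h-1-r(h)(h-1))=v(h)$. For $h=h_H$, use the standard phase alone.

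**Step 4: equilibria for $n_L<n\le n_H$.** For any $h\in[h_L,h^*)$, start in the standard phase with hurdle $h$, fully monitored. Here $a\le0$. After a surprise, move to the standard phase with hurdle $h^*$, where $a=0$.

This gives a continuum of equilibria, one of which has hurdle $h_L$. Together with Theorem 3 and Lemma 3, it proves part 1.

**Step 5: equilibria for $2\le n\le n_L$.** Let
$$c(h)=\frac{\gamma(h/h^*-1)}{(\beta_L-\gamma)w_L(h)}.$$
Then $a=c(h)w_L$ satisfies the last equation of (P2). We have $c(h_L)\ge0$, and $c'(h_L)>0$ because $h^*>1$. Fix $h=h_L+\varepsilon$ with $\varepsilon>0$ small, and let $\beta$ be its conjugate.

For $\tilde\sigma\in(\underline\sigma,\overline\sigma]$, let $\psi$ solve $\mathcal L^{\tilde\sigma}\psi=0$ with the value and slope of $w_L$ at $h_L$. Let $\tilde\beta$ and $-\tilde\alpha$ be the exponents for $\tilde\sigma$, and put $y=z/h_L$. Then
$$\frac{\psi}{w_L}=\frac{(\beta_L+\tilde\alpha)y^{\tilde\beta-\beta_L}-(\beta_L-\tilde\beta)y^{-\tilde\alpha-\beta_L}}{\tilde\beta+\tilde\alpha},$$
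which increases strictly from $-\infty$ to $1$ on $(0,h_L]$. So there is a unique $l<h_L$ with $c(h)\psi(l)=c(h_L)w_L(l)$, and $l$ is continuous in $\tilde\sigma$.

Let $\chi$ solve $\mathcal L^{\tilde\sigma}\chi=0$ with the value and slope of $u_\beta-w_L$ at $h_L$. The value is positive and $O(\varepsilon^2)$. The slope is negative and $O(\varepsilon)$. Since $\chi$ has no positive local maximum, $\chi\ge\chi(h_L)$ on $(0,h_L]$. We claim that for some $\tilde\sigma$,
$$\chi(l)=w_L(l)\Big(1-\frac{c(h_L)}{c(h)}\Big).\tag{11}$$

As $\tilde\sigma\downarrow\underline\sigma$, we have $l\to0$, so the left side is eventually the larger. At $\tilde\sigma=\overline\sigma$, the right side is the larger for small $\varepsilon$:

- If $c(h_L)>0$, then $l\to h_L$ as $\varepsilon\to0$. The left side is $o(\varepsilon)$ and the right side is of order $\varepsilon$.
- If $c(h_L)=0$, the right side is a positive constant and the left side is $O(\varepsilon)$.

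The intermediate value theorem gives (11).

The first phase has interval $(l,h]$, hurdle $h$, monitored set $(l,h_L)$, and
$$(\sigma_0,a,b)=\begin{cases}(\tilde\sigma,\ c(h)\psi,\ \psi+\chi)&l<z<h_L,\\(\underline\sigma,\ c(h)w_L,\ u_\beta)&h_L\le z\le h.\end{cases}$$
By (11), $b(l)=w_L(l)$. Also $b(h_L)>w_L(h_L)$ and $\mathcal L^{\tilde\sigma}w_L\ge0$. The maximum principle gives $b\ge w_L\ge z-1$ on $[l,h_L]$.

When $z$ reaches $l$, move to the standard phase with hurdle $h_L$. Both $a$ and $b$ match there.

Choose $\zeta\in(h_L,h)$ with $u_\beta(\zeta)\ge w_L(\zeta)$. After a surprise, move to an unmonitored phase on $(0,\zeta)$ without investment, with
$$\sigma_0=\underline\sigma,\qquad a=c(h)w_L,\qquad b=\frac{u_\beta(\zeta)}{w_L(\zeta)}w_L.$$
This does not lower $a$, since $\psi\le w_L$. When $z$ reaches $\zeta$, restart the first phase. Between two restarts $z$ must cross $[h_L,\zeta]$, so restarts do not accumulate.

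Thus (P1)–(P3) hold, and every small $\varepsilon$ gives a different equilibrium.

**Step 6: no hurdle is below $\hat h$ when $n>n_H$.** Take any equilibrium. Let $h\in[h_L,h_H]$ be the infimum of its hurdles over all investment dates and paths, and let $\beta$ be its conjugate.

Fix a history and a supporting prior. Let $V_s$ be the conditional industry payoff under this prior, and put
$$b_s=z_s-1-m_s,\qquad I_s=\mathbb E_s\int_{(s,\infty)}e^{-\rho(u-s)}dQ_u,\qquad J_s=\mathbb E_s\int_s^\infty e^{-\rho(u-s)}\delta z_uQ_u\,du.$$
We omit the index $s$. By definition and by (6),
$$V=\kappa J-Q-I,\qquad J-Q-I=Qm.$$

Each future unit $\ell$ is installed when $XM(\ell)\in[h,h_H]$, and $(QM(Q))'=M(Q)/p^*$. So (4) gives $J=zQ+\tilde hI/p^*$ for some $\tilde h\in[h,h_H]$. Solving these three equations gives $I(1-\tilde h/p^*)=Qb$. Hence $b\ge0$ and
$$V=Q\big(\kappa z-1-r(\tilde h)b\big)\ge Q\big(\kappa z-1-r(h)b\big).\tag{12}$$

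Next put $G(X,Q)=Q\big(\kappa z-1-r(h_H)w_H(z)\big)$, where $z=XM(Q)$. Its derivative
$$\partial_QG=\frac z{h^*}-1+r(h_H)\Big(\frac{\beta_H}\gamma-1\Big)w_H(z)$$
is increasing in $z$ and vanishes at $h_H$. Since $z\le h_H$ always, Itô's formula shows that from any history the industry payoff under constant volatility $\overline\sigma$ is at most $G$.

It follows that $V_s\le G(X_s,Q_s)$ almost surely. Otherwise, switching to volatility $\overline\sigma$ on the event where this fails would lower the payoff, contrary to condition 1. Together with (12) and right-continuity, this gives, almost surely for all $s$,
$$m_s\le z_s-1-c_0z_s^{\beta_H},\qquad c_0=\frac{r(h_H)k(\beta_H)}{r(h)}\in(0,k(\beta_H)].\tag{13}$$
The right side of the inequality is strictly increasing in $z_s\in(0,h_H]$.

Choose $\beta_1\in[\beta_H,\beta_L)$ with $k(\beta_1)=c_0$, and let $h_1$ be its conjugate. We show that $z_0<h_1$ implies $m_0<0$.

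If $z_0\le z_{\beta_1}$, this follows from (13), since $c_0z^{\beta_H}$ equals $u_{\beta_1}(z)$ at $z_{\beta_1}$ and $u_{\beta_1}(z)>z-1$ for $z<h_1$.

Otherwise, let $\tau$ be the exit time of $\tilde z$ from $(z_{\beta_1},h_1)$. We have
$$\tilde z_\tau-1-m_\tau\ge u_{\beta_1}(\tilde z_\tau).$$
At the upper end this follows from $m\le0$. At the lower end it follows from (13) and $z_\tau\le\tilde z_\tau$. Since $u_{\beta_1}$ is convex and solves $\mathcal L^{\underline\sigma}u=0$, the process $e^{-\rho s}u_{\beta_1}(\tilde z_s)$ is a submartingale up to $\tau$. Thus (7) gives $m_0\le z_0-1-u_{\beta_1}(z_0)<0$.

Every hurdle is therefore at least $h_1$. So $h\ge h_1$, which means $k(\beta)\ge c_0$. By (10), $h\ge\hat h$. Lemma 3 gives the bounds on $Q$.

**Step 7: payoffs when $n>n_H$.** At date $0$, since $Q_0\ge Q_0^{h_H}$,
$$V_0\le G(x,Q_0)\le G(x,Q_0^{h_H})=v(h_H).$$

For the lower bound, work under the supporting prior at date $0$. Since $m_0=0$, we have $J_0=Q_0+I_0$ and $V_0=(\kappa-1)J_0$. For any plan $Y$, define $I(Y)$ and $J(Y)$ like $I_0$ and $J_0$, with $z=XM(Y)$. The concavity argument of Lemma 2 shows that $Q$ maximizes
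$$p^*J(Y)-Y_0-I(Y),$$
because the derivative of $p^*YM(Y)$ is $M(Y)$. The maximum is $(p^*-1)J_0$.

Take $Y=\max(Q,\ell)$ with $\ell=Q_0^{\hat h}\ge Q_0$. By (4) and Step 6,
$$J(Y)\ge\hat h\ell+\hat hI(Y)/p^*.$$
Since $XM(Y)\le z$, with equality where $Q>\ell$, (6) gives
$$J(Y)-\ell-I(Y)\le\mathbb E\int_0^\infty e^{-\rho s}(\delta z_s-\rho)\big(\ell+(Q_s-\ell)^+\big)ds=0.$$
These two inequalities give $I(Y)\ge\ell p^*(\hat h-1)/(p^*-\hat h)$. Hence
$$(p^*-1)J_0\ge\ell(p^*\hat h-1)+(\hat h-1)I(Y)\ge\frac{\ell\,\hat h\,(p^*-1)^2}{p^*-\hat h}.$$
That is, $V_0\ge v(\hat h)$. With Step 3, this proves part 2. ∎

### C.6 Proposition 2

We have $h_H'>h_H$, $n_H'>n_H$, $h_L'<h_L$ and $n_L'<n_L$. For large $n$, $h_n'>h_H$, so part 1 follows from Theorem 2. Part 2 follows from Theorem 4, because $v$ is increasing and does not depend on the volatility bounds. Part 3 follows from Theorem 3. ∎

## References

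D. Abreu. On the theory of infinitely repeated games with discounting. *Econometrica*, 56:383–396, 1988.

J. Azéma and M. Yor. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, 90–115, 1979.

K. Back and D. Paulsen. Open-loop equilibria and perfect competition in option exercise games. *Review of Financial Studies*, 22:4531–4552, 2009.

F. Baldursson and I. Karatzas. Irreversible investment and industry equilibrium. *Finance and Stochastics*, 1:69–89, 1997.

P. Bank and F. Riedel. Optimal consumption choice with intertemporal substitution. *Annals of Applied Probability*, 11:750–788, 2001.

R. Caballero and R. Pindyck. Uncertainty, investment, and industry evolution. *International Economic Review*, 37:641–662, 1996.

Q. Couanau. Optimal stopping and real options under volatility ambiguity. Preliminary draft, undated.

K. Du, G. Liang and Z. Wu. Robust Nash equilibria in competitive investment and consumption games with relative performance. arXiv:2611.36589, 2026.

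N. El Karoui and C. Ravanelli. Cash subadditive risk measures and interest rate ambiguity. *Mathematical Finance*, 19:561–590, 2009.

L. Epstein and S. Ji. Ambiguous volatility and asset pricing in continuous time. *Review of Financial Studies*, 26:1740–1786, 2013.

G. Ferrari, H. Li and F. Riedel. A Knightian irreversible investment problem. *Journal of Mathematical Analysis and Applications*, 507, 2022. arXiv:2003.14359.

I. Gilboa and D. Schmeidler. Maxmin expected utility with non-unique prior. *Journal of Mathematical Economics*, 18:141–153, 1989.

I. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society*, 3:170–174, 1952.

S. Grenadier. Option exercise games: An application to the equilibrium investment strategies of firms. *Review of Financial Studies*, 15:691–721, 2002.

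T. Hellmann and J. Thijssen. Fear of the market or fear of the competitor? Ambiguity in a real options game. *Operations Research*, 66:1744–1759, 2018.

J. Leahy. Investment in competitive equilibrium: The optimality of myopic behavior. *Quarterly Journal of Economics*, 108:1105–1133, 1993.

M. Mandler. Endogenous indeterminacy and volatility of asset prices under ambiguity. *Theoretical Economics*, 8:729–750, 2013.

K. Nishimura and H. Ozaki. Irreversible investment and Knightian uncertainty. *Journal of Economic Theory*, 136:668–694, 2007.

M. Nutz and J. Zhang. Optimal stopping under adverse nonlinear expectation and related games. *Annals of Applied Probability*, 25:2503–2534, 2015.

S. Peng. Nonlinear expectations and stochastic calculus under uncertainty. arXiv:1002.4546, 2010.

F. Riedel and X. Su. On irreversible investment. *Finance and Stochastics*, 15:607–633, 2011.

J.-H. Steg. Irreversible investment in oligopoly. *Finance and Stochastics*, 16:207–224, 2012.

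J.-H. Steg. Strategic irreversible investment. arXiv:2410.17673, 2024.
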